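# After an initial stagnation, any two nonincreasing convergence curves are possible for exact and finite precision GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\kappa>1$, and let $u$ be the unit roundoff of a binary floating-point arithmetic without underflow or overflow. Given $1=f(0)\ge\dots\ge f(m)>0$ and $1=\hat f(0)\ge\dots\ge\hat f(m)>0$, a linear system with floating-point entries and condition number at most $\kappa$ is constructed on which GMRES stagnates for $L=\log_\kappa(1/u)+O(\log(2/f(m)))$ steps. It then follows $f$ in exact arithmetic, and $\hat f$ in floating-point arithmetic with Gram–Schmidt orthogonalization. The curves are attained up to $O((L+m)^3u)$, which is assumed small, and the constants depend only on $\kappa$. A perturbation bound shows that, for modified Gram–Schmidt and matrices of order $u^{-o(1)}$, the leading term of $L$ cannot be reduced. If the condition number may depend on the curves, separate curves can be prescribed for several precisions at once.

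**Key words.** GMRES, prescribed convergence, finite precision arithmetic, perturbation bounds

## 1. Introduction

Let $A$ be a nonsingular matrix and $\mathcal K_k(A,b)=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. We write GMRES$(A,b)$ for the GMRES algorithm applied to $Ax=b$ with zero initial guess. In exact arithmetic its residuals satisfy

$$\|r^k\|=\operatorname{dist}\bigl(b,\;A\mathcal K_k(A,b)\bigr).\tag{1}$$

Greenbaum, Pták, and Strakoš [9] showed that these norms can form any nonincreasing positive sequence, whatever the nonzero eigenvalues of $A$. By [10], every such sequence also occurs for a unitary matrix. Later work parametrized all such problems [1] and prescribed Ritz values [6], curves for restarted and block GMRES [18, 12], and two curves for two inner products at once [14]. All these results assume exact arithmetic.

In finite precision, Householder and modified Gram–Schmidt (MGS) GMRES are backward stable [5, 15]. In MGS-GMRES, orthogonality is lost only as the backward error becomes small, so the mechanism that delays the conjugate gradient method [8] is absent. Šimonová and Tichý [17], extending an observation of Kubínová, showed that the Arnoldi process makes no rounding errors when it is applied to a Hessenberg matrix and the first unit vector. One curve can therefore be prescribed in finite precision, but it is then also the exact curve. The sensitivity of Krylov subspaces was studied in [3], and bounds for the perturbation of GMRES residuals in terms of pseudospectra were given in [16, 4].

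These results leave open how much the exact curve says about the computed one when $A$ is well conditioned. We show that, after about $\log_\kappa(1/u)$ steps of stagnation, the two curves can be prescribed independently, up to a small error, with $\operatorname{cond}(A)\le\kappa$ (Theorem 2.1). For example, with $\kappa=2$ and small $u$, either run can gain six digits in $O(\log(1/u))$ steps while the other makes almost no progress for a number of steps of order $u^{-1/3}$. The computed Arnoldi vectors are exactly orthonormal. In section 3 we prove that the initial phase cannot be essentially shortened. Section 4 treats several precisions.

We use the following model. The set $\mathbb F$ consists of the binary numbers with $p$ significant bits and unrestricted exponent, $u=2^{-p}$, and $\mathrm{fl}$ is rounding to nearest. Coordinates are numbered from $0$. Finite precision GMRES starts from $v^0=b/\|b\|$. It forms $w=Av^k$, orthogonalizes $w$ against $v^0,\dots,v^k$ by classical or modified Gram–Schmidt, once or repeatedly, and divides by $(w^Tw)^{1/2}$ to obtain $v^{k+1}$. Every operation is correctly rounded, and sums may be taken in any order.

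Let $V_k=(v^0,\dots,v^{k-1})$, and let $H_k$ be the computed $(k+1)\times k$ Hessenberg matrix. The *computed convergence curve* is

$$\rho_k=\min_y\|e_0-H_ky\|.\tag{2}$$

We also consider the true residual $\hat r^k=b-A\hat x^k$ of the computed iterate $\hat x^k=\mathrm{fl}(V_k\hat y)$. Here $\hat y$ is assumed to solve (2) with normwise backward error $O(k^3u)$, as it does for Givens or Householder QR [11, Chaps. 19, 20]. Finally, we need the identity [17, Lemma 3.1]

$$\mathrm{fl}\Bigl(\sqrt{\mathrm{fl}(\alpha^2)}\Bigr)=|\alpha|,\qquad \alpha\in\mathbb F.\tag{3}$$

## 2. Constructing a well-conditioned problem with two given convergence curves

In this section $C$ and the constants in $O(\cdot)$ depend only on $\kappa$. Let $f$ and $\hat f$ be the given curves, extended by $f(k)=\hat f(k)=1$ for $k<0$, and let $\tau=f(m)$. Let $L$ be an integer, put $n=L+m$, and assume

$$L\ge\log_\kappa(1/u)+C_0\log(2/\tau),\qquad C_0n^3u\le1.\tag{4}$$

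Here $C_0=C_0(\kappa)$ is sufficiently large, and no other constant depends on it. In particular, $p$ is large and $p=O(n)$.

The plan is to let rounding delete a component of size $u/4$. In exact arithmetic this component is amplified until it directs the iteration into a different subspace. The difficulty is that the two subspaces cannot be orthogonal: if both runs converge and $A$ is well conditioned, both iterates are close to $A^{-1}b$. The subspaces must therefore be brought together gradually, without disturbing either curve.

Choose $\lambda\in\mathbb F$ with $\kappa(1-2/p)\le\lambda\le\kappa(1-1/p)$, and set

$$\mu=\mathrm{fl}\Bigl(\frac{\kappa+1}2\Bigr),\qquad \sigma=\frac{\kappa-1}{20(\kappa+1)},\qquad \delta=\frac u4 .$$

Then $\mu(1\pm5\sigma)\in[1,\lambda]$. Let $K$ be the least integer with $\gamma\equiv\delta\lambda^K\ge1/\sigma$. Since $\log\lambda=\log\kappa-O(1/p)$, we have $K\le\log_\kappa(1/u)+C$. Hence

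$$\ell\equiv L-K-4\ge\tfrac12C_0\log(2/\tau).$$

Put $d=\ell+m$ and $E_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}$.

*Orthogonal matrices with a given curve.* We use the standard parametrization of orthogonal Hessenberg matrices [7, 13]. Given $1=\varphi(0)\ge\dots\ge\varphi(D)>0$, let $s_k=\varphi(k)/\varphi(k-1)$ and $c_k=(1-s_k^2)^{1/2}$. Define $U$ on $\mathbb R^{D+1}$ by $t_0=e_0$ and

$$Ue_{k-1}=c_kt_{k-1}+s_ke_k,\quad t_k=s_kt_{k-1}-c_ke_k\quad(1\le k\le D),\qquad Ue_D=t_D.\tag{5}$$

By induction, $Ue_0,\dots,Ue_{k-1},t_k$ is an orthonormal basis of $E_{k+1}$, and $\langle e_0,t_k\rangle=\varphi(k)$. Thus $U$ is an orthogonal unreduced Hessenberg matrix, and the $k$th residual of GMRES$(U,e_0)$ is $\varphi(k)t_k$.

From now on, $U$ is this matrix for $D=d+\ell$, with $\varphi(k)=f(k-\ell)$ for $k\le d$ and $\varphi(k)=\tau$ for $k>d$. It acts on $Y=\mathbb R^{d+\ell+1}$. Likewise, $\hat U$ is the matrix for $D=d$ and $\varphi(k)=\hat f(k-\ell)$, acting on $X=\mathbb R^{d+1}$. Both map $e_{j-1}$ to $e_j$ for $1\le j\le\ell$.

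Let $W=\mathrm{fl}(\mu\hat U)/\mu$, so that $\|W-\hat U\|\le u\sqrt{d+1}$. Put

$$a_j=U^{-j}e_0,\qquad \hat a_j=W^{-j}e_0,\qquad 0\le j\le\ell .$$

The $a_j$ are orthonormal, and so are the vectors $\hat U^{-j}e_0$. Hence $(\hat a_0,\dots,\hat a_\ell)$ is within $O(n^2u)$ of a matrix with orthonormal columns. Rounding preserves the relations $e_j^T\hat U=e_{j-1}^T$ for $1\le j\le\ell$. Therefore $e_0^TW^{-j}=e_j^T$, and $\hat a_1,\dots,\hat a_\ell$ are exactly orthogonal to $e_0$.

For $y\in Y$ write

$$y=\sum_{j=1}^{\ell}\beta_ja_j+y^\perp,\qquad \beta_j=\beta_j(y)=\langle U^jy,e_0\rangle .$$

Define angles $\theta_0=0$ and $\theta_j=\frac\pi2e^{-\sigma(\ell-j)}$ for $1\le j\le\ell$.

*An estimate.* We claim that

$$\theta_1|\beta_1(y)|\le2\sigma\|y^\perp\|\qquad\text{for all }y\in E_d.\tag{6}$$

By (5), $e_k=\Phi_k(U)e_0$ and $t_k=\Psi_k(U)e_0$, where $\Phi_0=\Psi_0=1$ and the Szegő recurrences hold:

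$$s_k\Phi_k=z\Phi_{k-1}-c_k\Psi_{k-1},\qquad s_k\Psi_k=\Psi_{k-1}-c_kz\Phi_{k-1}.$$

For $|z|<1$, the quotients $\chi_k=\Phi_k/\Psi_k$ satisfy $\chi_k=(z\chi_{k-1}-c_k)/(1-c_kz\chi_{k-1})$. We have $|w-c|/|1-cw|\le(|w|+c)/(1+c|w|)$ for $|w|<1$ and $0\le c<1$. Hence

$$|\chi_k|\le1,\qquad |\chi_k|\le|z||\chi_{k-1}|+c_k .$$

Put $c_0=1$ and $\Lambda=1+2\log(1/\tau)$. Then $\sum_{k\ge0}c_k^2\le\Lambda$, because $c_k^2\le-\log s_k^2$ for $k\ge1$. Young's convolution inequality gives $\sum_k|\chi_k|^2\le\Lambda/(1-|z|)^2$. The residual polynomial $P=\tau\Psi_d=\sum_{i=0}^dP_iz^i$ therefore satisfies

$$|P(z)|=\prod_{k=1}^d|1-c_kz\chi_{k-1}|\le\exp\frac{\Lambda}{1-|z|}.$$

Cauchy's estimate on the circle $|z|=e^{-\sigma/2}$ yields $|P_i|\le e^{\sigma i/2+4\Lambda/\sigma}$.

The vector $r=P(U)e_0$ has norm $\tau$. It is also the residual at step $d+\ell$, so it is orthogonal to $U^ie_0$ for $1\le i\le d+\ell$. Consequently

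$$x=\sum_{i=0}^{\ell-1}P_iU^{-i-1}r$$

is orthogonal to $E_d=\mathcal K_d(U,e_0)$. For $1\le j\le\ell$,

$$\langle a_j,x\rangle=\sum_{i=0}^{\ell-1}P_i\langle U^{i+1-j}e_0,r\rangle=\sum_{i=0}^{d}P_i\langle U^{i+1-j}e_0,r\rangle=\langle r,U^{j-1}r\rangle ,$$

since the added terms vanish. This equals $\tau^2$ for $j=1$ and $0$ otherwise. For $y\in E_d$ we obtain $0=\tau^2\beta_1+\langle y^\perp,x\rangle$, and so

$$|\beta_1|\le\ell\,\tau^{-1}e^{\sigma\ell/2+4\Lambda/\sigma}\|y^\perp\| .$$

Since $\theta_1\le2e^{-\sigma\ell}$ and $\ell\ge\frac12C_0\log(2/\tau)$, this proves (6).

*Joining the two matrices.* For $y\in Y$ define

$$Zy=\sum_{j=1}^\ell\beta_j\cos\theta_j\,\hat a_j,\qquad Sy=y^\perp+\sum_{j=1}^\ell\beta_j\sin\theta_j\,a_j,\qquad Jy=(Zy,Sy)\in X\oplus Y .$$

The map $S$ is invertible, $Je_0=(0,e_0)$, and

$$\|Jy\|=(1+O(n^2u))\|y\|.\tag{7}$$

Let $X_0$ and $Y_0$ be the orthogonal complements of $e_0$ in $X$ and $Y$. Then $JY_0\subset X_0\oplus Y_0$. Define a linear map $G:X\oplus SE_d\to X\oplus Y_0$ by

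$$G(x,0)=(Wx,0),\qquad GJy=\beta_1(e_0,0)+J(Uy-\beta_1e_0)\quad(y\in E_d).\tag{8}$$

We have $\beta_j(Uy-\beta_1e_0)=\beta_{j+1}(y)$ for $1\le j<\ell$. Using $\theta_0=0$ and $\theta_\ell=\pi/2$, we find

$$G(0,Sy)-(0,USy)=\sum_{j=1}^\ell\beta_j\bigl((\cos\theta_{j-1}-\cos\theta_j)\hat a_{j-1},\ (\sin\theta_{j-1}-\sin\theta_j)a_{j-1}\bigr).$$

The squared norm of this vector is at most $4\sum_j(\theta_j-\theta_{j-1})^2\beta_j^2$. For $j\ge2$ we have $\theta_j-\theta_{j-1}\le\sigma\theta_j\le2\sigma\sin\theta_j$, and the term $j=1$ is bounded by (6). The norm is thus at most $4\sigma\|Sy\|$. It follows that $G$ is within $5\sigma$ of a restriction of the orthogonal map $\hat U\oplus U$. Hence the singular values of $\mu G$ lie in $[1,\lambda]$.

*Separating the two runs.* Take the orthogonal sum of a line with unit vector $b$, of $K+3$ copies of $\mathbb R^4$, called layers $1,\dots,K+3$, and of $X\oplus Y$. Its dimension is at most $4n$. Let $h=\frac12(1,1,1,1)^T$ and $h'=\frac12(1,-1,1,-1)^T$. Define $M$ as follows.

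1. It maps $b$ to the vector $h$ in layer 1.
2. It maps layer 1 to layer 2 by two diagonal blocks $\begin{pmatrix}1&\delta\\-\delta&1\end{pmatrix}$. Thus $h$ goes to $h+\delta h'$.
3. It maps layer 2 to layer 3 by an orthogonal matrix with entries $\pm\frac12$ whose first two rows are $h^T$ and $h'^T$.
4. It maps layer $j$ to layer $j+1$ by $\operatorname{diag}(1,\lambda,1,1)$, for $3\le j\le K+2$.
5. It maps the first two coordinates of layer $K+3$ to the coordinates $(e_0,0)$ and $(0,e_0)$ by $\mu\begin{pmatrix}1&-1/\gamma\\0&1\end{pmatrix}$.
6. On $X\oplus SE_d$ it is $\mu G$, followed by the isometry that sends $(e_0,0)$ to $b$ and fixes $X_0\oplus Y_0$.

These pieces have mutually orthogonal domains, mutually orthogonal ranges, and singular values in $[1,\lambda]$. Complete $M$ by an isometry from the orthogonal complement of its domain onto that of its range. All singular values of $M$ then lie in $[1,\lambda]$.

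*The exact run.* For $1\le j\le K+3$, the vector $M^jb$ lies in layer $j$. In layer 3 it is $(1,\delta,0,0)^T$, and in layer $K+3$ it is $(1,\gamma,0,0)^T$. Hence $M^{K+4}b=\mu\gamma Je_0$, and GMRES$(M,b)$ stagnates for $K+4$ steps.

Let $\tilde J$ agree with $J$ on $Y_0$ and map $e_0$ to $b$. It also satisfies (7), and (8) says that $MJy=\mu\tilde JUy$ for $y\in E_d$. The vectors $\tilde JUy$ and $JUy$ differ by a combination of $b$ and $Je_0$. Since $U$ is an unreduced Hessenberg matrix, induction gives, for $k=K+4+i$ and $0\le i\le d$,

$$\mathcal K_k(M,b)=\mathcal K_{K+4}(M,b)+JE_i,\qquad M\mathcal K_k(M,b)=M\mathcal K_{K+4}(M,b)+\tilde JUE_i .$$

The space $M\mathcal K_{K+4}(M,b)$ is orthogonal to the range of $\tilde J$, which contains $b$. Therefore

$$\|r^k\|=\min_{y\in E_i}\|\tilde J(e_0-Uy)\|=(1+O(n^2u))f(k-L).\tag{9}$$

*The computed run.* We have $v^0=b$, and $v^1=h$ in layer 1. Since $\mathrm{fl}(\frac12\pm\frac\delta2)=\frac12$, the next vector is $v^2=h$ in layer 2. The product $Mv^2$ involves sums of four terms $\pm\frac14$, which are exact in any order. Thus $v^j$ is the first unit vector of layer $j$ for $3\le j\le K+3$, and $v^{K+4}=(e_0,0)$.

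Each subsequent product copies a column of the floating-point Hessenberg matrix $\mu W$, with its first entry moved to the coordinate $b$. As in [17], Gram–Schmidt removes the earlier coordinates exactly, and normalization is exact by (3). Hence $v^{K+4+i}=(e_i,0)$ for $i\le d$.

The first $K+4$ columns of $H_k$ contain only a subdiagonal entry, equal to $1$ or $\mu$, in rows where the other columns vanish. So $\rho_k=1$ for $k\le K+4$, and for $k=K+4+i$,

$$\rho_k=\min_{y\in E_i}\|e_0-Wy\|=\hat f(k-L)+O(\sqrt n\,u).\tag{10}$$

The $v^j$ are orthonormal, the product $V_k\hat y$ is computed exactly, and $\|MV_k-V_{k+1}H_k\|\le\delta$. The singular values of $H_k$ lie in $[1,\lambda]$. The assumption on $\hat y$ therefore gives

$$\|\hat r^k\|=\rho_k+O(n^3u).\tag{11}$$

*Floating-point entries.* Let $\mathcal I$ be the set of coordinates in which all of $v^0,\dots,v^n$ vanish, and let $\Pi$ select these coordinates. The columns of $M$ outside $\mathcal I$ already have entries in $\mathbb F$. The columns in $\mathcal I$ are multiplied only by zeros in the computed run. Simply rounding them might spoil the exact run, so we distribute their digits over additional columns.

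First truncate their entries to multiples of $2^{-t}$. Theorem 3.1 below, whose proof is independent of this section, applies after scaling, with $4\kappa$ in place of $\kappa$. It shows that for some $t=O(n)$ the truncation changes both $M$ and the norms (9) by at most $u$. We keep the name $M$.

Let $\eta=2^{-\lceil p/2\rceil}$. With $R=O(n)$ additional blocks, define

$$\Omega=\begin{pmatrix}I\\ \eta\Pi\\ \vdots\\ \eta\Pi\end{pmatrix},\qquad A_0=\begin{pmatrix}M&&&\\ \eta\Pi(M-I)&I&&\\ \vdots&&\ddots&\\ \eta\Pi(M-I)&&&I\end{pmatrix}.$$

Then $A_0\Omega=\Omega M$. Take $R$ larger than the number of significant bits of any entry of $A_0$. Each entry $\alpha$ in a column $j\in\mathcal I$ can be written as $\alpha_0+\dots+\alpha_{R-1}$, where $\alpha_0$ consists of its leading $p$ bits and the other terms are single bits or zero. Thus $\sum_{i\ge1}|\alpha_i|\le2u|\alpha|$.

Replace $\alpha$ by $\alpha_0$. In the same row, at most one of the $R$ columns belonging to the copies of coordinate $j$ has a nonzero entry. Put the numbers $\alpha_i/\eta$, $i\ge1$, in the free positions. The resulting matrix $A$ has entries in $\mathbb F$ and satisfies

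$$A\Omega=\Omega M,\qquad \|A-(M\oplus I)\|=O\bigl(\eta\sqrt R+u\sqrt n/\eta\bigr)=O(\sqrt{nu}).$$

By (4) and $p=O(n)$, the singular values of $A$ lie in $[1-\frac1{3p},\lambda+\frac1{3p}]$. Hence $\operatorname{cond}(A)\le\kappa$.

The vector $\Omega b$ is $b$ padded with zeros, and $\|\Omega x\|=(1+O(nu))\|x\|$. Thus (9) holds for $A$ up to an additional error $O(nu)$. In the computed run, the new rows contain only zero terms, except in $Av^2$, where terms $\pm\eta/4$ cancel exactly. So (10) and (11) remain valid. This completes the proof of the main result.

**Theorem 2.1.** *For every $\kappa>1$ there are constants $C_0$ and $C$ with the following property. Let $1=f(0)\ge\dots\ge f(m)=\tau>0$ and $1=\hat f(0)\ge\dots\ge\hat f(m)>0$, both extended by $1$ to negative arguments. Let $L$ and $n=L+m$ satisfy (4). Then there are a matrix $A$ of order at most $Cn^2$, with entries in $\mathbb F$ and $\operatorname{cond}(A)\le\kappa$, and a coordinate vector $b$, such that for $0\le k\le n$ exact GMRES$(A,b)$ satisfies*

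$$\bigl|\,\|r^k\|-f(k-L)\bigr|\le Cn^3u,$$

*while every finite precision implementation described in section 1 satisfies*

$$|\rho_k-\hat f(k-L)|\le Cn^3u,\qquad \bigl|\,\|\hat r^k\|-\hat f(k-L)\bigr|\le Cn^3u .$$

*The computed vectors $v^0,\dots,v^n$ are exactly orthonormal, and the only rounding errors in their computation occur in the product $Av^1$.*

## 3. The number of steps for which the two curves must agree

We begin with a perturbation bound in exact arithmetic. It involves neither the order of the matrices nor their eigenvalues or pseudospectra.

**Theorem 3.1.** *Let $\kappa>1$. Let $A$ and $B$ be square matrices with all singular values in $[1/\kappa,1]$, and let $b$ and $c$ be unit vectors. Suppose that $\|A-B\|\le\varepsilon$ and $\|b-c\|\le\varepsilon$. Then the residual norms $f_k$ of GMRES$(A,b)$ and $g_k$ of GMRES$(B,c)$ satisfy*

$$|f_k-g_k|\le11\,(\varepsilon\kappa^k)^{(1-1/\kappa)^2},\qquad k\ge0 .$$

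*Proof.* We may assume $\varepsilon>0$ and $k\ge1$. Put $\nu=1-1/\kappa$, $t=2e(\varepsilon\kappa^k)^{\nu^2}$, and $\mathcal K_j=\mathcal K_j(A,b)$.

Suppose first that $f_{k-1}\ge t$. Then $q\mapsto q(A)b$ is injective on polynomials of degree less than $k$. We can therefore define $T$ on $\mathcal K_k$ by $Tq(A)b=q(B)c-q(A)b$. For $y=q(A)b\in\mathcal K_k$,

$$Bq(B)c-Ay=(B-A)y+BTy .\tag{12}$$

For $1\le j<k$ let $s_j=f_j/f_{j-1}$ and $c_j=(1-s_j^2)^{1/2}$. Starting from $\omega_0=\xi_0=\varepsilon/\nu$, define

$$\alpha_j=\kappa(\omega_{j-1}+\varepsilon),\qquad \xi_j=\frac{\xi_{j-1}+c_j\alpha_j}{s_j},\qquad \omega_j=(\alpha_j^2+\xi_j^2)^{1/2},$$

using the first formula also for $j=k$. By induction on $j<k$,

$$\|T|_{A\mathcal K_j}\|\le\alpha_j,\qquad \|Tr^j\|\le\xi_jf_j,\qquad \|T|_{\mathcal K_{j+1}}\|\le\omega_j .$$

The first bound follows from (12) and $\|y\|\le\kappa\|Ay\|$. The second holds because $r^{j-1}-r^j$ lies in $A\mathcal K_j$ and has norm $c_jf_{j-1}$. The third holds because $\mathcal K_{j+1}$ is the orthogonal sum of $A\mathcal K_j$ and the span of $r^j$.

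Let $y_j=\xi_j/\omega_j$. Since $\xi_{j-1}/\alpha_j\le y_{j-1}/\kappa$,

$$\frac{\omega_j^2}{\alpha_j^2}\le\frac{1+2c_jy_{j-1}/\kappa+y_{j-1}^2/\kappa^2}{s_j^2}.\tag{13}$$

Put

$$\Sigma=1+\sum_{j=1}^{k-1}\log\frac{\omega_j^2}{\alpha_j^2},\qquad \Lambda=1+2\log\frac1{f_{k-1}} .$$

We have $y_0=1$ and $\log(\omega_j^2/\alpha_j^2)=-\log(1-y_j^2)\ge y_j^2$. Hence $\sum_{j=0}^{k-1}y_j^2\le\Sigma$, and similarly $\sum_{j=1}^{k-1}c_j^2\le\Lambda$. Taking logarithms in (13), summing, and using the Cauchy–Schwarz inequality gives

$$\Sigma\le\Lambda+2\sqrt{\Lambda\Sigma}/\kappa+\Sigma/\kappa^2=\bigl(\sqrt\Lambda+\sqrt\Sigma/\kappa\bigr)^2 .$$

Thus $\Sigma\le\Lambda/\nu^2$.

Since $\omega_j\ge\kappa^j\varepsilon/\nu$, we have $\prod_j(1+\varepsilon/\omega_j)\le e$. Therefore

$$2\alpha_k=2\kappa^k\omega_0\prod_{j=0}^{k-1}\Bigl(1+\frac\varepsilon{\omega_j}\Bigr)\prod_{j=1}^{k-1}\frac{\omega_j}{\alpha_j}\le\frac{2\sqrt e}{\nu}\,\varepsilon\kappa^k\Bigl(\frac{\sqrt e}{f_{k-1}}\Bigr)^{1/\nu^2}\le\Bigl(\frac t{f_{k-1}}\Bigr)^{1/\nu^2}\le\frac t{f_{k-1}} .$$

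Here we used that $(2\sqrt e/\nu)^{\nu^2}$ increases on $(0,1]$.

Write $r^k=r^{k-1}-Ay$ with $y\in\mathcal K_k$ and $\|Ay\|\le f_{k-1}$. Apply the corresponding residual polynomial to $B$ and $c$. By (12) and $\xi_{k-1}\le\alpha_k$,

$$g_k\le f_k+f_{k-1}(\xi_{k-1}+\alpha_k)\le f_k+t .$$

Suppose next that $f_{k-1}<t$, and let $j<k$ be the first index with $f_j<t$. If $j=0$, then $g_k\le1<t$. Otherwise the first case applies at step $j$ and gives $g_k\le g_j\le f_j+t<2t$. In all cases $g_k-f_k\le2t$. The hypotheses are symmetric, and $4e<11$. ∎

For fixed $\kappa$, the two curves therefore cannot differ by $1/2$ before step $\log_\kappa(1/\varepsilon)-O(1)$. This is sharp up to the additive constant. Indeed, take $m=1$, $f(1)=1$, and $\hat f(1)=1/4$ in Theorem 2.1. The computed Arnoldi relation is exact for a rank-one perturbation of $A$ of norm $u/4$, and the curves separate at step $\log_\kappa(1/u)+O(1)$.

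To pass to finite precision we use the analysis of Björck and Paige [2]; see also [11, Thm. 19.13]. There is a fixed polynomial $\pi$ with the following property. If $X$ has $N$ rows and full column rank, with $\sigma_{\min}(X)>2\pi(N)u\|X\|$, then MGS produces factors $V$ and $R$ such that

$$\|VR-X\|\le\pi(N)u\|X\|,\qquad \|QR-X\|\le\pi(N)u\|X\|\tag{14}$$

for some $Q$ with orthonormal columns.

**Theorem 3.2.** *For every $\kappa>1$ there is a constant $C$ with the following property. Let $A\in\mathbb F^{N\times N}$ with $\operatorname{cond}(A)\le\kappa$, let $0\ne b\in\mathbb F^N$, and let $0<\tau\le1$. If*

$$0\le k\le\log_\kappa(1/u)-C\log(2N/\tau)$$

*and the exact residual satisfies $\|r^k\|\ge\tau\|b\|$, then MGS-GMRES without reorthogonalization satisfies*

$$\bigl|\rho_k-\|r^k\|/\|b\|\bigr|\le\tau/2 .$$

*Proof.* Scale by powers of two so that $\|A\|,\|b\|\in[1,2)$. Put $\varepsilon=(2N)^{C_1}u/\tau$, where $C_1=C_1(\kappa)$ is fixed below. By taking $C$ large, we can make $\varepsilon\kappa^k$ smaller than any fixed power of $\tau/(2N)$.

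Suppose that $\|B-A\|\le\varepsilon$ and that $c$ is a unit vector within $2\varepsilon$ of $b/\|b\|$. After scaling, Theorem 3.1 applies with $\kappa(1+O(\varepsilon))$ in place of $\kappa$, and $k\varepsilon=O(1)$. Hence, through step $k$, the residual norms of GMRES$(B,c)$ are within $\tau/2$ of those of GMRES$(A,b/\|b\|)$. In particular, they are at least $\tau/2$.

We show by induction on $j\le k$ that there are a matrix $B$ and a matrix $Q_{j+1}$ with orthonormal columns such that

$$\|B-A\|\le\varepsilon,\qquad \|V_{j+1}-Q_{j+1}\|\le\varepsilon,\qquad BQ_j=Q_{j+1}H_j .\tag{15}$$

Here $Q_j$ consists of the first $j$ columns of $Q_{j+1}$. The case $j=0$ is clear.

Assume (15) for $j-1$, and let $c$ be the first column of $Q_j$. The columns of $Q_j$ span $\mathcal K_j(B,c)$, so $c$ has distance at least $\tau/2$ from the range of $BQ_j$. The matrix $X=(b,\mathrm{fl}(AV_j))$ is within $O(\varepsilon)$ of $(\|b\|c,BQ_j)$. It follows that $\|X\|\le C_2$ and $\sigma_{\min}(X)\ge\tau/C_2$, where $C_2$ depends only on $\kappa$.

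The first $j$ Arnoldi steps are MGS applied to $X$, and the last $j$ columns of $R$ form $H_j$. By (14), there is a new matrix $Q_{j+1}$ with

$$\|V_{j+1}-Q_{j+1}\|\le2\pi(N)u\|X\|\|R^{-1}\|\le4C_2^2\pi(N)u/\tau .$$

Combining this with (14) and the standard error bound for matrix–vector products, we bound $\|Q_{j+1}H_j-AQ_j\|$ by $u/\tau$ times a polynomial in $N$. This polynomial depends on neither $j$ nor $C_1$. For a suitable $C_1$, (15) therefore holds with $B=A+(Q_{j+1}H_j-AQ_j)Q_j^T$.

For $j=k$, (15) shows that $\rho_k$ is the $k$th residual norm of GMRES$(B,c)$, where $c$ is the first column of $Q_{k+1}$. ∎

Thus a matrix of order $N$ that realizes the curves $f(1)=1$ and $\hat f(1)=1/4$ as in Theorem 2.1 must have $L\ge\log_\kappa(1/u)-O(\log 2N)$. The leading term in (4), including its coefficient, is optimal among matrices of order $u^{-o(1)}$.

## 4. A given convergence curve for each of several precisions

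If the condition number may depend on the curves, a simpler construction handles several precisions. Let $8\le p_0<\dots<p_{s-1}$, with $p_i\ge p_{i-1}+4$, and put $u_i=2^{-p_i}$. The IEEE significand lengths $11,24,53,113$ are an example. Arithmetic $i$ has precision $p_i$ for $i<s$, and arithmetic $s$ is exact. Let

$$1=f_i(0)\ge\dots\ge f_i(m)\ge\tau>0,\qquad 0\le i\le s .$$

In this section constants depend only on $s$. Put $\delta_0=1$, $\delta_j=u_{j-1}/4$ for $1\le j\le s$, and

$$\gamma_{jk}=\bigl(f_j(k)^{-2}-f_j(k-1)^{-2}\bigr)^{1/2}.$$

Take a coordinate vector $b$ and $n=L+m$ layers, each consisting of coordinate pairs numbered $0,\dots,s$. We call the first coordinate of pair $j$ *channel $j$*. Define $A$ as follows.

1. It maps $b$ to the vector of ones in layer 1.
2. It maps pair $j$ from layer 1 to layer 2 by $\begin{pmatrix}1&\delta_j\\-\delta_j&1\end{pmatrix}$, and from layer 2 to layer 3 by $\begin{pmatrix}1&-1\\1&1\end{pmatrix}$.
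3. For $3\le k<L$, it maps layer $k$ to layer $k+1$, multiplying channel $j$ by $2^{j+1}$ and the other coordinates by $1$.
4. For $1\le k\le m$, it copies layer $L+k-1$ to layer $L+k$. The column of channel $j$ also contains $\gamma_{jk}$, rounded to $p_0$ bits, in the row of $b$.
5. It maps one coordinate vector of layer $n$ to $2^ab$, where $a=\lceil\log_2(1/\tau)\rceil$, and the others to distinct coordinate vectors of layer 1.

After a permutation of its columns, $A$ has the form $\begin{pmatrix}2^a&g^T\\0&B\end{pmatrix}$, with $\|g\|\le C/\tau$ and $\|B\|,\|B^{-1}\|\le C$. Hence $\|A^{-1}\|\le C$ and $\operatorname{cond}(A)\le C/\tau$.

In every arithmetic, $v^k$ lies in layer $k$ for $1\le k\le n$, because the component along $b$ is removed exactly. The matrix $H_k$ has nonzero entries only in its first row and on its subdiagonal. Therefore

$$\rho_k^{-2}=1+\sum_{l<k}(h_{0l}/h_{l+1,l})^2.\tag{16}$$

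Consider arithmetic $i$. All entries of $v^1$ in layer 1 are equal. For $j>i$, the terms containing $\delta_j$ are lost in rounding, so channel $j$ is exactly zero from layer 3 on. On the other hand, the unit roundoff is at most $\delta_i/4$. Up to a common factor, the entries of pair $i$ in $v^2$ are $1\pm\delta_i$, each affected by two roundings. Thus channel $i$ of $v^3$ is at least $\delta_i/4$ times the modulus of any other entry.

Each step of type 3 increases this ratio by a factor of at least $3/2$, rounding included. If $L\ge C(p_{s-1}+\log(1/\tau))$, then in layer $L$ the other entries, relative to channel $i$, are below a sufficiently small constant times $\tau u_{s-1}$.

For $i<s$, the squares of these entries are lost when the norm is computed. By (3), channel $i$ of $v^L$ then equals $1$. In every arithmetic, the later Arnoldi vectors are consequently shifted copies of $v^L$, and $h_{l+1,l}=1$ for $l\ge L$. Moreover,

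$$|h_{0,L+k-1}-\gamma_{ik}|\le Cu_0\gamma_{ik}+C\tau u_0\sum_{j\ne i}\gamma_{jk}.$$

The vector $(1,\gamma_{j1},\dots,\gamma_{jk})$ has norm $1/f_j(k)\le1/\tau$. By (16) and the triangle inequality, $|1/\rho_{L+k}-1/f_i(k)|\le Cu_0/f_i(k)$.

Finally, the columns of layer $n$ are multiplied only by zeros in the first $n$ steps, so they can be changed freely. No eigenvector of $A$ vanishes on layer $n$. Indeed, if $k<n$ were its last nonzero layer, counting $b$ as layer $0$, its image would be nonzero in layer $k+1$. The pole assignment theorem [19] states that if no eigenvector of a real matrix $A$ lies in the kernel of a real matrix $\Pi$, then $A+F\Pi$ has any prescribed real characteristic polynomial for a suitable real $F$. Letting $\Pi$ select layer $n$, we obtain the last part of the following theorem.

**Theorem 4.1.** *Let the precisions and curves be as above, and let $L\ge C(p_{s-1}+\log(1/\tau))$, where $C$ depends only on $s$. There are a matrix $A$ of order $1+(2s+2)(L+m)$, with $p_0$-bit entries and $\operatorname{cond}(A)\le C/\tau$, and a coordinate vector $b$, such that in arithmetic $i$, $0\le i\le s$,*

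$$\rho_k=1\quad(k\le L),\qquad \bigl|f_i(k)/\rho_{L+k}-1\bigr|\le Cu_0\quad(1\le k\le m).$$

*If the last $2s+2$ columns may contain arbitrary real numbers and the bound on $\operatorname{cond}(A)$ is dropped, then $A$ can also be given any list of nonzero eigenvalues that is closed under conjugation.*

## 5. Conclusions and open questions

A small condition number and an exactly orthonormal basis tie the computed GMRES curve to the exact one for only about $\log_\kappa(1/u)$ steps. After a stagnation of about this length, the freedom found in [9] is available to each curve separately, and rounding can accelerate convergence as well as delay it. Our examples rely on exact cancellations, and we make no claim about how often such behavior occurs in applications.

We do not know whether Theorem 4.1 holds with a condition number independent of $\tau$, or whether the term $\log(2/\tau)$ in (4) can be replaced by a constant. The constructions do not cover the Householder implementation of the Arnoldi process. Theorem 3.1 also gives no information for $\kappa=1$, and it would be of interest to determine how long the two curves must agree for unitary matrices.
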